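\documentclass[aps,floats]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cO}{{\cal O}}
\newcommand{\LL}{\mathbb L}
\newcommand{\vv}{\mathsf v}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Markov spin models generating Ising images: \\
large deviations of hallucinated droplets below the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a generative Markov model whose exact backward dynamics is started from pure noise at the horizon $T$, when the forward dynamics damps each pixel by the factor $\lambda^T$. The data are drawn from the Ising model on $N=L^d$ pixels with plus boundary condition, in any dimension $d\ge2$ and at any positive temperature below the critical one. We prove a full large deviation principle for the magnetization profile of the generated image when $L,T\to\infty$ and $\lambda^{2T}L\to\kappa\in[0,\infty]$, assuming also $\lambda^T(\ln L)^{3/4}\to0$ if $d=2$. The surface-order large deviations of the data are reproduced only for $\kappa=0$. For $\kappa=\infty$ the speed drops from $L^{d-1}$ to $\lambda^{-2T}L^{d-2}$, and the cost of a droplet of the wrong phase is governed by its variational mean curvature instead of its surface energy. For planar images in this regime, a macroscopic droplet is generated with probability $\exp[-(c+o(1))\lambda^{-2T}]$. The constant $c$ is explicit, and depends neither on the number of pixels nor on the area of the droplet, as long as the Wulff shape of that area fits in the image. The results hold for binary and for Gaussian noise. They are also large deviation principles for the disorder-averaged random-field Ising model with vanishing field strength.
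\end{abstract}

\maketitle

\section{Introduction}

A generative Markov model turns data into noise during a time window $[0,T]$, and produces new samples by reversing this dynamics. Statistical physics has described the backward dynamics in terms of symmetry breaking, speciation and pattern formation \cite{BM,Ambrogioni,Takahashi,Garnier,Ambrogioni2}. One error remains even when the backward generator is known exactly: the backward dynamics starts from the steady state and not from the true distribution at time $T$. This mismatch has visible effects on generated images \cite{Lin}. Convergence guarantees control it in relative entropy or in total variation (see for instance \cite{DHW}), but they do not give the probability of rare outputs, such as an image made of pieces of two different classes.

Monthus \cite{Monthus} proposed to compare the generated distribution with the data through their large deviations in the number $N$ of pixels, and treated one image, two images and the microcanonical Curie--Weiss model. The positions of the pixels play no role in these examples. Here we carry out this programme for the basic model of images with spatial structure, the Ising model below its critical temperature. Its two phases are the two classes. We call a macroscopic droplet of the minus phase, in an image that should be in the plus phase, a \emph{hallucination}. In the data such a droplet has a cost of order $L^{d-1}$, where $N=L^d$. We determine its cost in the generated image when $L,T\to\infty$, under one further condition in $d=2$ (Eq.~\ref{regime}).

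The generated distribution is the disorder average of a random-field Ising model. Since Imry and Ma \cite{IM}, it has been proved that a weak random field destroys order in $d=2$ \cite{AW,DW} and preserves it in $d\ge3$ \cite{BK,DZ,DLX}. The rigorous bounds on droplet probabilities that come with these works are one-sided and have unspecified constants. That a droplet favoured by a rare field costs $L^{d-2}$ is a classical heuristic \cite{HF}. Large deviation principles are known at volume order for disordered Gibbs measures \cite{Comets}, and at surface order for random \emph{couplings} \cite{Wouts}. We know of no earlier large deviation principle at the Imry--Ma speed, and of no earlier determination of its constant.

Our proof uses several ideas from this literature. The simultaneous flip of the field and of the spins is due to Ding and Zhuang \cite{DZ}, and was combined with coarse graining by Ding, Liu and Xia \cite{DLX}. The multiscale bound of the Appendix follows \cite{Chalker,FFS}. The clusters of two copies come from \cite{CMR}, and related clusters were used for random fields in \cite{AHP}. The two new steps both rest on the overlap between two configurations. The first exchanges the phases of a generated image with those of a true image. The second shows that rare noise acts on the free energy of each profile through one linear functional.

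The results are stated in section~\ref{sec_model}. Section~\ref{sec_overlap} describes the overlap between two copies. The backward propagator is analyzed for typical noise in section~\ref{sec_typical} and for rare noise in section~\ref{sec_rare}, where the main theorem is proved. Section~\ref{sec_magn} computes the rate function of the magnetization, and section~\ref{sec_concl} concludes. The Appendix contains the counting of contours.

\section{Generative Markov models when the initial condition is the Ising model}
\label{sec_model}

This section sets the notation and states the results.

\subsection{The generated distribution as an average over a random field}

The pixels are the sites of $\Lambda=\{0,\dots,L-1\}^d$, with $d\ge2$. The initial distribution is
\begin{equation}
P(\sigma)\propto\exp\Big(\beta\sum_{xy}\sigma_x\sigma_y\Big),\qquad \sigma\in\{\pm1\}^\Lambda .
\end{equation}
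The sum is over the nearest-neighbour edges meeting $\Lambda$, and $\sigma=+1$ outside $\Lambda$. We fix $\beta_c(d)<\beta<\infty$ and write $m_*>0$ for the spontaneous magnetization.

Fix $\lambda\in(0,1)$. In the model of \cite{Monthus}, each spin flips independently with probability $(1-\lambda)/2$ at each step. The probability to go from $\sigma$ to $h\in\{\pm1\}^\Lambda$ in $T$ steps is $(2\cosh\eps)^{-N}e^{\eps h\cdot\sigma}$, with $\tanh\eps=\lambda^T$. By the Bayes formula, the exact backward dynamics started from $h$ ends with the distribution
\begin{equation}
P_h(\cA)=\frac{Z_h(\cA)}{Z_h},\qquad Z_h(\cA)=\sum_{\sigma\in\cA}P(\sigma)e^{\eps h\cdot\sigma},
\label{posterior}
\end{equation}
where $Z_h$ is the unrestricted sum. This is an Ising model in the field $\eps h$, as noted for Gaussian noise in \cite{Ambrogioni}. The generated distribution, written $B_0^{Gene}$ in \cite{Monthus}, is
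\begin{equation}
B(\cA)=\E\,P_h(\cA),
\end{equation}
where $\E$ and $\mathbb P$ refer to independent uniform signs $h_x$.

The Ornstein--Uhlenbeck model sends $\sigma$ to a Gaussian vector with mean $\lambda^T\sigma$ and variance $1-\lambda^{2T}$. It leads to the same formulas, with standard Gaussian $h_x$ and $\eps=\lambda^T/(1-\lambda^{2T})$. We treat both noises together. In both cases $\eps\sim\lambda^T$ as $T\to\infty$.

\subsection{Large deviations of the initial distribution}

The profile of $\sigma$ is the function $u_\sigma(y)=\sigma_{\lfloor Ly\rfloor}$ on $[0,1)^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2([0,1)^d)$. Profiles belong to $X=\{u:|u|\le1\}$, which is compact for the weak topology. We use the metric
\[
\dist(u,v)=\sum_{k\ge1}2^{-k}|\langle u-v,e_k\rangle|\le\|u-v\|_{L^1}\le\|u-v\|,
\]
where $(e_k)$ is dense in the unit ball of $C([0,1]^d)$. Open balls are written $\cO(u,r)$. A set of profiles is identified with the corresponding set of configurations.

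For $A\subset[0,1)^d$, let $u_A=m_*(1-2\cdot\mathbf 1_A)$ be the profile with the minus phase in $A$. If $A$ has finite perimeter, its surface energy is ${\cal P}(A)=\int_{\partial^*A}\tau(\vec n)\,d{\cal H}^{d-1}$. Here $\tau$ is the surface tension in units of the temperature, and the reduced boundary $\partial^*A$ is taken in $\mathbb R^d$. Set $F(u_A)={\cal P}(A)$ for these sets, and $F=+\infty$ elsewhere on $X$. We use the following known result.

\medskip\noindent
\textbf{(K1)} Under $P$, the profile satisfies the large deviation principle in $X$ with speed $L^{d-1}$ and rate function $F$.
\medskip

For $d\ge3$ this is the theorem of Cerf and Pisztora \cite{CP} (see also \cite{Bod99}), whose restrictions on $\beta$ were removed in \cite{Bod05}. For treatments that include $d=2$, see \cite[Part~2]{BIV} and \cite[Section~4]{Wouts} with constant couplings.

\subsection{Large deviations of the generated distribution}

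All limits are taken along a sequence of pairs $(L,T)$ such that
\begin{equation}
L\to\infty,\qquad \eps\chi\to0,\qquad\text{where } \chi=(\ln L)^{3/4}\text{ for }d=2\text{ and }\chi=1\text{ for }d\ge3 .
\label{regime}
\end{equation}
So for $d\ge3$ the horizon may diverge arbitrarily slowly. Define
\begin{equation}
\theta_L=\frac{\eps^2L}{1+\eps^2L},\qquad a=(1-\theta_L)L^{d-1}=\theta_L\frac{L^{d-2}}{\eps^2}.
\end{equation}
Since $1/a=L^{1-d}+\eps^2L^{2-d}$, the speed $a$ diverges. For a macroscopic field $f\in L^2$, the excess energy of the profile $u$ is
\begin{equation}
J_f(u)=F(u)-\langle f,u\rangle-\min_{v\in X}\big[F(v)-\langle f,v\rangle\big]\ge0 .
\end{equation}

\begin{theorem}\label{main}
Let $d\ge2$ and $\beta>\beta_c(d)$, with binary or Gaussian noise. Assume Eq.~\ref{regime} and $\theta_L\to\theta\in[0,1]$. Under $B$, the profile satisfies the large deviation principle in $X$ with speed $a$ and good rate function
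\begin{equation}
I_\theta(u)=\inf_{f\in L^2}\left[\frac{\|f\|^2}{2\theta}+\frac{J_f(u)}{1-\theta}\right],
\label{rate}
\end{equation}
with the conventions $0/0=0$ and $x/0=+\infty$ for $x>0$.
\end{theorem}

For $\theta=0$ one recovers $I_0=F$. For $\theta=1$, the change of variable $g=-2m_*f$ gives
\begin{equation}
I_1(u_A)=\frac1{8m_*^2}\inf\Big\{\|g\|^2:\ A\text{ minimizes }{\cal P}(A')-\int_{A'}g\text{ among }A'\subset[0,1)^d\Big\}.
\label{curvature}
\end{equation}
Such a function $g$ is an anisotropic version of the variational mean curvature of $A$ \cite{BGT}.

Let $W=\{y:y\cdot\vec n\le\tau(\vec n)\text{ for all unit }\vec n\}$ be the Wulff shape. The Wulff inequality \cite{BIV} reads
\begin{equation}
{\cal P}(A)\ge w(|A|),\qquad w(\vv)=d\,|W|^{1/d}\,\vv^{1-1/d},
\label{wulff}
\end{equation}
with equality for translated dilates of $W$. Let $\vv_{\max}$ be the volume of the largest dilate that fits in the unit cube. The event that at least a fraction $\vv$ of the image is hallucinated is
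\[
\cA_\vv=\Big\{\frac1N\sum_x\sigma_x\le m_*(1-2\vv)\Big\}.
\]

\begin{corollary}\label{cor}
Let $d\ge2$, $\beta>\beta_c(d)$ and $0<\vv<\vv_{\max}$.

(i) If Eq.~\ref{regime} holds and $\lambda^{2T}L\to\kappa\in[0,\infty)$, then
\begin{equation}
-\frac{\ln B(\cA_\vv)}{L^{d-1}}\to
\begin{cases}
w(\vv)-2\kappa m_*^2\vv&\text{if }4\kappa m_*^2\vv\le w(\vv),\\
w(\vv)^2/(8\kappa m_*^2\vv)&\text{otherwise.}
\end{cases}
\end{equation}

(ii) If Eq.~\ref{regime} holds and $\lambda^{2T}L\to\infty$, then
\begin{equation}
-\frac{\lambda^{2T}}{L^{d-2}}\ln B(\cA_\vv)\to c(\vv)=\frac{d^2|W|^{2/d}}{8m_*^2}\,\vv^{1-2/d}.
\end{equation}

(iii) For $d\ge3$, the limit $L\to\infty$ may be taken first:
\[
\lim_{T\to\infty}\limsup_{L\to\infty}\big|\lambda^{2T}L^{2-d}\ln B(\cA_\vv)+c(\vv)\big|=0 .
\]
\end{corollary}

\subsection{Discussion}

For $d=2$ and $L^{-1/2}\ll\lambda^T\ll(\ln L)^{-3/4}$, Corollary~\ref{cor} gives
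\begin{equation}
B(\cA_\vv)=\exp\left[-\lambda^{-2T}\left(\frac{|W|}{2m_*^2}+o(1)\right)\right]\qquad\text{for every }0<\vv<\vv_{\max}.
\label{planar}
\end{equation}
The constant is explicit, since the exact solution gives $m_*=(1-\sinh^{-4}2\beta)^{1/8}$ and \cite{RW}
\[
W=\{y:\cosh y_1+\cosh y_2\le\cosh^2(2\beta)/\sinh(2\beta)\}.
\]

The exponent $3/4$ in Eq.~\ref{regime} is optimal for Gaussian noise. Indeed, suppose that $\eps\to0$ and $\eps(\ln L)^{3/4}\to\infty$. By \cite[Theorem~1.1]{DW} and monotonicity in the volume, the averaged influence of the boundary is then arbitrarily small beyond a distance $L^{o(1)}$. The mean generated magnetization therefore tends to $0$ instead of $m_*$.

The case $\theta=0$ of Theorem~\ref{main} is elementary, because Jensen's inequality gives $e^{-\eps^2N/2}\le B(\sigma)/P(\sigma)\le e^{2\eps^2N}$. For $\theta>0$, the bulk term $\eps^2N$ is at least of the order of the speed, and one has to show that it cancels between the two phases.

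\section{Properties of the overlap between two copies}
\label{sec_overlap}

This section describes two independent images at a large fixed scale $K$. Lattice distances and diameters are taken in the sup norm. For $U\subset\Lambda$, we write $\sigma^U$ and $h^U$ for the vectors whose signs are reversed on $U$.

\subsection{Random-cluster representation and blue clusters}

Given $\sigma$, open each edge with equal spins independently with probability $p=1-e^{-2\beta}$, and call $\omega$ the resulting configuration. Under $P$, the configuration $\omega$ has the wired random-cluster (FK) distribution, and the clusters not touching $\Lambda^c$ carry independent fair signs \cite{Grimmett}. Let $\phi$ be the infinite-volume FK measure and $\langle\cdot\rangle^+$ the plus state. We use three known facts, valid for all $\beta>\beta_c$.

\medskip\noindent
\textbf{(K2)} With $\phi$-probability tending to one as $K\to\infty$, the restriction of $\omega$ to a cube of side $7K$ has exactly one cluster of diameter at least $K$.

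\noindent
\textbf{(K3)} In a cube of radius $n$, the wired and free probabilities that a central edge is open differ by a quantity that decays faster than any power of $n$.

\noindent
\textbf{(K4)} The truncated correlation $\langle\sigma_x;\sigma_y\rangle^+$ decays exponentially in $|x-y|$.
\medskip

For $d\ge3$, (K2) is \cite[Theorem~3.1]{Pisztora} combined with \cite{Bod05}, while (K3) and (K4) are Proposition~1.5 and Theorem~1.1 of \cite{DGR}. For $d=2$ they are classical consequences of duality and of the exponential decay above the critical temperature \cite{ABF}; see \cite{CM,Grimmett,DGR}.

Take two independent copies $(\sigma,\omega)$ and $(\sigma',\omega')$. An edge $xy$ is \emph{blue} if $\sigma_x=\sigma_y$, $\sigma'_x=\sigma'_y$, and it is open in $\omega$ or in $\omega'$. Let $b$ be the set of blue edges. The local overlap $q_x=\sigma_x\sigma'_x$ is constant on blue clusters.

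Under $P\otimes P$, the weight of $(\sigma,\sigma',b)$ is a product over edges. A blue edge contributes $e^{2\beta}-e^{-2\beta}$. Any other edge contributes $e^{-2\beta}$ if $q_x=q_y$, and $1$ otherwise. Hence \cite{CMR}
\begin{equation}
(\sigma,\sigma',b)\text{ and }(\sigma^U,\sigma'^U,b)\text{ have the same weight if $U\subset\Lambda$ is a union of blue clusters.}
\label{flip}
\end{equation}
Applying this symmetry to the mean of $\frac12(\sigma_x-\sigma'_x)(\sigma_y-\sigma'_y)$ gives
\begin{equation}
\mathrm{Cov}_P(\sigma_x,\sigma_y)=2\,P\otimes P(q_x=-1,\ x\text{ and }y\text{ are in the same blue cluster}).
\label{cov}
\end{equation}

\subsection{Good blocks and bad blocks}

The block $i\in\mathbb Z^d$ is $\Delta_i=Ki+\{0,\dots,K-1\}^d$. Let $\Delta_i^r$ be the union of the blocks $j$ with $|j-i|\le r$. The set $\LL$ of blocks meeting $\Lambda$ has $\ell^d$ elements, with $\ell=\lceil L/K\rceil$. A block is \emph{interior} if $\Delta_i^{10}\subset\Lambda$. A site is \emph{long} for an edge configuration if it is connected to a site at distance $K$.

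Fix $\delta\in(0,1)$. An interior block $i$ is \emph{good, with signs $s,s'\in\{\pm1\}$}, if:

\begin{itemize}
\item[(G1)] $\Delta_i$ contains an $\omega$-long site, and $\sigma=s$ on all $\omega$-long sites of $\Delta_i^1$; the same holds for $(\omega',\sigma',s')$;
\item[(G2)] $q=ss'$ on all $b$-long sites of $\Delta_i$;
\item[(G3)] the averages of $\sigma$, $\sigma'$, $q$ over $\Delta_i$ are within $\delta$ of $sm_*$, $s'm_*$, $ss'm_*^2$.
\end{itemize}

All other blocks of $\LL$ are \emph{bad}. Goodness depends only on the configurations in $\Delta_i^2$, and is preserved by $\sigma\to-\sigma$ and by $\sigma'\to-\sigma'$. By (G1), adjacent good blocks have the same signs.

A set of interior blocks is \emph{sparse} if their mutual distances exceed $20$, so that the cubes $\Delta_i^{10}$ are disjoint. Any set of $n$ interior blocks has a sparse subset with at least $41^{-d}n$ elements.

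\begin{lemma}\label{blocks}
Let $\rho>0$. For $K$ large enough there are functions $\pi_i(\omega,\omega')\in[0,1]$, depending only on the edges in $\Delta_i^3$, with the following properties.

(a) Let $\Gamma^0$ be sparse and fix $(\omega,\omega')$. Give independent fair signs to the clusters contained in the cubes $\Delta_i^3$, $i\in\Gamma^0$, and arbitrary fixed signs to the other clusters. Then all blocks of $\Gamma^0$ are bad with probability at most $\prod_{i\in\Gamma^0}\pi_i$.

(b) If $\omega,\omega'$ are independent FK configurations in $\Delta_i^{10}$ with arbitrary boundary conditions, the mean of $\pi_i$ is at most $\rho$.
\end{lemma}

\begin{proof}
Set $\pi_i=1$ unless the event of (K2) holds in $\Delta_i^3$ for both copies. On that event each copy has one main cluster in $\Delta_i^3$. Every other cluster meeting $\Delta_i^2$ has diameter less than $K$, so it is a full cluster contained in $\Delta_i^3$. Let $\pi_i$ be the probability, over the signs of these small clusters, that $i$ is bad. By the two reversal symmetries, it does not depend on the signs of the main clusters. Different blocks of $\Gamma^0$ involve different small clusters, which gives (a).

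By (K3) and monotone coupling, the law of the edges in $\Delta_i^3$ is within $o(1)$ of $\phi$ in total variation as $K\to\infty$, uniformly in the boundary condition. In view of (K2), it remains to show that $i$ is good with probability tending to one for two copies of the plus state.

With probability tending to one, $\Delta_i$ meets the infinite cluster of each copy, and (K2) then gives (G1) with $s=s'=+1$. By Eq.~\ref{cov} in the infinite-volume limit, the probability that $\Delta_i$ contains a $b$-long site with $q=-1$ is at most $\sum_{x\in\Delta_i}\sum_{|y-x|=K}\langle\sigma_x;\sigma_y\rangle^+$. This tends to zero by (K4). Finally, (G3) follows from (K4) and Chebyshev's inequality.
\end{proof}

\subsection{Volume-order bound for the global overlap}

Under $P\otimes P$, Lemma~\ref{blocks} and the FK Markov property show that $n$ given interior blocks are all bad with probability at most $\rho^{41^{-d}n}$. Choose $\rho$ with $\rho^{41^{-d}\delta}\le e^{-2}$. A union bound over the $2^{\ell^d}$ sets of blocks shows that at most $\delta\ell^d$ interior blocks are bad, except with probability $e^{-\ell^d}$. By (G3), for every $\delta>0$ there is thus $c>0$ such that, for large $L$,
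\begin{equation}
P\otimes P\Big(\frac1N\sum_xq_x>m_*^2+3\delta\Big)\le e^{-cN}.
\label{overlap}
\end{equation}

\section{Analysis of the backward propagator for typical noise}
\label{sec_typical}

This section shows that, for typical $h$, a sample of $P_h$ and a sample of $P$ can exchange their profiles at negligible cost. We write $\cA^\eta$ for the open $\eta$-neighbourhood of $\cA\subset X$. Any nonempty open subset of $X$ contains the profile of a configuration when $L$ is large.

\begin{proposition}\label{exchange}
Assume Eq.~\ref{regime}. Fix nonempty sets $\cA_1,\cA_2\subset X$ and $\eta>0$. With $\mathbb P$-probability tending to one,
\begin{equation}
P_h(\cA_1)\,P(\cA_2)\le e^{\eta L^{d-1}}P_h(\cA_2^\eta)\,P(\cA_1^\eta)+e^{-L^{d-1}/\eta}.
\end{equation}
\end{proposition}

The parameters $\delta$, $\rho$, $K$ are chosen in this order, independently of $(L,T)$. The constant $C_d$ depends only on $d$, and $C_\delta$ only on $(d,\delta)$. The constant $C$ may also depend on $K$. By Eq.~\ref{regime}, we can choose a sequence $\alpha\to\infty$ with
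\begin{equation}
\alpha^3\eps\chi\to0,\qquad\alpha^3/L\to0 .
\label{alpha}
\end{equation}

We use the concentration inequality, due to Talagrand in the binary case \cite{Ledoux}. For both noises, if $\Phi:\mathbb R^\Lambda\to\mathbb R$ is convex and $\ell_0$-Lipschitz, then with universal constants
\begin{equation}
\mathbb P(|\Phi-\E\Phi|\ge t)\le C_0\,e^{-c_0t^2/\ell_0^2}.
\label{conc}
\end{equation}
Each function $h\mapsto\ln Z_h(\cA)$ is convex, with partial derivatives bounded by $\eps$.

\subsection{Contours and the phases between them}

A \emph{contour} is a connected component of the bad blocks, two blocks being linked when their distance is at most $10$. Its \emph{width} is its diameter plus one. For $1\le r\le\ell$, let $\Gamma_r$ be the union of the contours of width at least $r$. It contains all non-interior blocks. The nearest-neighbour components of $\LL\setminus\Gamma_r$ are its \emph{domains}.

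A \emph{piece} is a component of the bad blocks outside $\Gamma_r$, two blocks being linked when their distance is $1$. A block of $\LL\setminus\Gamma_r$ is \emph{free} if, for every piece $\gamma$, it lies in the infinite nearest-neighbour component of $\mathbb Z^d\setminus\gamma$. Free blocks are good. Any other block of $\LL\setminus\Gamma_r$ lies in the bounding box of a contour of width less than $r$.

\begin{lemma}\label{signs}
The blocks of $\LL\setminus\Gamma_r$ within distance $10$ of $\Gamma_r$ are free. All free blocks of a domain have the same signs.
\end{lemma}

\begin{proof}
The $10$-neighbourhood of a contour of $\Gamma_r$ is connected, meets no piece, and is wider than any piece. It therefore lies in the infinite component of the complement of each piece. This proves the first claim.

The exterior boundary of a piece $\gamma$ is the set of blocks at distance $1$ from $\gamma$ in the infinite component of its complement. It is nearest-neighbour connected \cite{Kesten}, and it consists of good blocks. Join two free blocks of a domain by a path in that domain. If the path meets $\gamma$, the blocks just before the first visit and just after the last visit belong to the exterior boundary of $\gamma$. Reroute the path between them along this boundary. After doing so for each piece, the path contains only good blocks, so the signs are constant along it.
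\end{proof}

Each domain thus has well-defined signs $(s,s')$.

Let $V$ be the set of sites of $\Lambda$ whose block is within distance $11$ of $\Gamma_r$, and let $\Omega=\Lambda\setminus V$. Let $V_0$ be the union of $\Lambda^c$ and of the blocks within distance $10$ of $\Gamma_r$. We will use the following screening property twice.

\medskip\noindent
\textbf{(S)} Follow a lattice path from $x\in\Omega$ up to its first site $z\in V_0$. This part of the path uses no edge with both ends in $V_0$. The block of $z$ is at distance exactly $10$ from $\Gamma_r$, so it is a free block of the domain of $x$, and $|x-z|>K$. Hence $\sigma_x=s$ by (G1) if this part is $\omega$-open, and $q_x=ss'$ by (G2) if it is blue. Here $(s,s')$ are the signs of the domain of $x$.

\subsection{Properties of typical noise}

Set $n_r=\delta\ell^d/r^d$. Let $R$ be the largest power of two with $n_R\ge\alpha L^{d-1}$, and put $n_*=n_R$. Then $\alpha L^{d-1}\le n_*\le2^d\alpha L^{d-1}$.

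Contours, domains and the set $V$ are defined in the same way for any $\Gamma\subset\LL$ containing the non-interior blocks. For $n\ge n_*$, let ${\cal G}_n$ be the family of such sets with $|\Gamma|\le n$ whose contours all have width at least $(\delta\ell^d/n)^{1/d}$. Let ${\cal D}_n$ be the family of all unions of domains of one $\Gamma\in{\cal G}_n$. Both families increase with $n$. We identify a set of blocks with the set of its sites in $\Lambda$ when we flip spins or fields. The following lemma is proved in the Appendix.

\begin{lemma}\label{entropy}
(a) There are at most $e^{C_\delta n}$ pairs formed by a set $\Gamma\in{\cal G}_n$ and a union of its domains.

(b) For $k\ge0$, each $D\in{\cal D}_n$ has an approximation $D_k$ that differs from it by at most $C_d2^kn$ blocks. The number of different sets $D_k$ is at most $\exp[C_\delta(k+1)2^{-k(d-1)}n]$.

(c) If $\Phi$ is convex with partial derivatives bounded by $\eps$, then $\E\max_{D\in{\cal D}_n}|\Phi(h^D)-\Phi(h)|\le C\eps\chi n$.
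\end{lemma}

For $D\in{\cal D}_{n_*}$ we write $\hat D=D_k$, where $2^k\le\alpha^2<2^{k+1}$. By (b), the number of sets $\hat D$ is $e^{o(L^{d-1})}$. For $Y\subset\Lambda$ put $H(Y)=\sum_{x\in Y}(1+|h_x|)$. We claim that, with probability tending to one:

\begin{itemize}
\item[(N1)] $Z_{h^D}\le e^nZ_h$ for all $n\ge n_*$ and $D\in{\cal D}_n$;
\item[(N2)] $H(V)\le Cn$ for all $n\ge n_*$ and $\Gamma\in{\cal G}_n$, and $H(D\triangle\hat D)\le C\alpha^2n_*$ for all $D\in{\cal D}_{n_*}$;
\item[(N3)] $Z_{h^D}(\cA_2^\eta)\le e^{o(L^{d-1})}Z_h(\cA_2^\eta)$ for all $D\in{\cal D}_{n_*}$.
\end{itemize}

For (N1), it suffices to obtain the factor $e^{n/2}$ when $n=2^jn_*$. By (c), the means of $\max_D\ln Z_{h^D}$ and of $\ln Z_h$ differ by at most $n/4$ for large $L$. Both functions are convex and $\eps\sqrt N$-Lipschitz. By Eq.~\ref{conc}, each deviates from its mean by $n/8$ with probability at most $C_0e^{-c4^j\alpha^2a}$. The sum of these bounds over $j\ge0$ tends to zero.

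Property (N2) is deterministic for binary noise. For Gaussian noise, $\E e^{|h_x|}\le e^2$ gives $\mathbb P(H(Y)\ge3|Y|+t)\le e^{-t}$. Take $t=(C_\delta+1)n$ and use a union bound based on (a), again for $n=2^jn_*$.

Property (N3) follows from (c), Markov's inequality and $\eps\chi\alpha\to0$.

For the rest of this section, $h$ is fixed and satisfies (N1)--(N3).

\subsection{Peierls estimate for the total size of the contours}

We now draw the first copy from $P_h$ and the second from $P$. The pair is \emph{tame} if $|\Gamma_r|<n_r$ for all $r=1,2,4,\dots,R$.

\begin{lemma}\label{tame}
If $\rho$ is small enough in terms of $(d,\delta)$, the pair is tame with probability at least $1-e^{-n_*}$ for large $L$.
\end{lemma}

\begin{proof}
Fix $r$, an integer $n\ge n_r$, a set $\Gamma\in{\cal G}_n$ with $|\Gamma|=n$, and a union $A$ of its domains. Let ${\cal E}$ be the event that $\Gamma_r=\Gamma$ and that $A$ is the union of the domains with $s=-1$. There are only $O(L^{d-1})=o(n)$ non-interior blocks, so $\Gamma$ has a sparse subset $\Gamma^0$ with $|\Gamma^0|\ge41^{-d}n/2$. We will show that
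\begin{equation}
P_h\otimes P({\cal E})\le e^{2\eps H(V)}\,\rho^{|\Gamma^0|}\,\frac{Z_{h^A}}{Z_h}.
\label{peierls}
\end{equation}

Let $\zeta$ be the restriction of $\omega$ to the edges inside the cubes $\Delta_i^{10}$, $i\in\Gamma^0$. These edges have both ends in $V_0$. Let $\xi$ consist of the remaining part of $\omega$ and of the spins $\sigma$ on $\Omega$. In zero field, the probability of $(\xi,\zeta)$ is
\begin{equation}
\mathsf P(\xi,\zeta)\propto\Big(\frac p{1-p}\Big)^{|\omega|}\,2^{k(\omega)}\,\mathbf 1[\xi\text{ and }\zeta\text{ are compatible}].
\label{ES}
\end{equation}
Here $k(\omega)$ counts the clusters that avoid $\Omega\cup\Lambda^c$. Compatibility means that any two connected sites of $\Omega\cup\Lambda^c$ have equal spins.

Let $\Xi$ be the set of values taken by $\xi$ on ${\cal E}$. Let $\xi^A$ be obtained from $\xi$ by reversing the spins in $\Omega\cap A$. We claim that for $\xi\in\Xi$, the data $\xi^A$ are compatible with \emph{every} $\zeta$. Consider an open path between two sites of $\Omega\cup\Lambda^c$. If it avoids $V_0$, it uses only edges of $\xi$ and stays in one domain, so its endpoints have equal spins before and after the reversal. If it meets $V_0$, apply (S) from each endpoint lying in $\Omega$, in a configuration of ${\cal E}$ that realizes $\xi$. This endpoint has the sign $s$ of its domain. Both endpoints therefore have spin $+1$ after the reversal, which proves the claim.

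It follows that $\mathsf P(\xi,\zeta)\le\mathsf P(\xi^A,\zeta)$. Moreover $\mathsf P(\xi^A,\cdot)$ is proportional to an FK measure on the cubes, with the boundary condition given by $\xi$ and by wiring $\Omega\cup\Lambda^c$. Conditioning on one cube at a time, Lemma~\ref{blocks}(b) gives
\[
\sum_\zeta\mathsf P(\xi,\zeta)\,\overline{\prod_{i\in\Gamma^0}\pi_i}\ \le\ \rho^{|\Gamma^0|}\sum_\zeta\mathsf P(\xi^A,\zeta),
\]
where the bar is the average over $\omega'$.

Removing the field on $V$ changes each weight by a factor at most $e^{\eps H(V)}$. After this removal, the clusters avoiding $\Omega\cup\Lambda^c$ have independent fair signs, so Lemma~\ref{blocks}(a) applies. Since $h_x\sigma_x=h^A_x\sigma^A_x$, we obtain
\[
Z_h\,P_h\otimes P({\cal E})\le e^{\eps H(V)}\rho^{|\Gamma^0|}\sum_{\xi\in\Xi}e^{\eps\sum_{x\in\Omega}h_x^A\sigma_x^A}\sum_\zeta\mathsf P(\xi^A,\zeta)\le e^{2\eps H(V)}\rho^{|\Gamma^0|}Z_{h^A}.
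\]
This is Eq.~\ref{peierls}.

If $|\Gamma_r|=n\ge n_r$, then $\Gamma_r\in{\cal G}_n$. By Lemma~\ref{entropy}(a), (N1) and (N2), this has probability at most
\[
e^{(C_\delta+1+2C\eps)n}\rho^{41^{-d}n/2}.
\]
Choose $\rho$ with $\rho^{41^{-d}/2}=e^{-C_\delta-4}$. The bound is then at most $e^{-2n}$ for large $L$. Summing over $n\ge n_*$ and over the $O(\ln L)$ values of $r$ proves the lemma.
\end{proof}

\subsection{Exchange of the profiles of the two copies}

\begin{proof}[Proof of Proposition~\ref{exchange}]
Consider a tame pair, and use the notions above for $\Gamma_R\in{\cal G}_{n_*}$. Let $D\in{\cal D}_{n_*}$ be the union of the domains with $ss'=-1$.

\emph{Flipping both copies on $D$ exchanges the profiles.}
For dyadic $r<R$ there are at most $10n_r/r$ contours with width in $[r,2r)$. The number of blocks that are not free is therefore at most
\[
n_*+\sum_{r=1,2,4,\dots}\frac{10n_r}r(2r)^d\le C_d\,\delta\ell^d .
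\]
On a free block, (G3) shows that the averages of $\sigma^D$ and $\sigma'^D$ are within $2\delta$ of those of $\sigma'$ and $\sigma$. Replacing a profile by its block averages moves it by $o(1)$ in $X$. Hence
\begin{equation}
\dist(u_{\sigma^D},u_{\sigma'})+\dist(u_{\sigma'^D},u_\sigma)\le C_d\,\delta+o(1).
\label{swap}
\end{equation}
We fix $\delta$ so that this $C_d\delta$ is less than $\eta/2$.

\emph{The set $D$ is close to a union of blue clusters.}
Let $U_0$ be the union of the blue clusters meeting $D\cap\Omega$. A blue path from $x\in D\cap\Omega$ to $y\in(\Omega\setminus D)\cup\Lambda^c$ would meet $V_0$. By (S) it would have $q_x=-1$ and $q_y=+1$, which is impossible. Thus $U_0\subset\Lambda$ and $U_0\triangle D\subset V$.

There are too many possible sets $U_0$, so we replace $U_0$ by a set that depends only on $(b,\hat D)$. Let $U$ minimize $H(U\triangle\hat D)$ among the unions of blue clusters contained in $\Lambda$, with ties broken by a fixed rule. Comparison with $U_0$ and (N2) give
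\[
H(D\triangle\hat D),\ H(U\triangle\hat D),\ H(U\triangle D)\ \le\ t=C\alpha^3L^{d-1}.
\]
By Eq.~\ref{alpha}, $t=o(N)$ and $\eps t=o(L^{d-1})$. In particular, Eq.~\ref{swap} also holds with $U$ in place of $D$.

\emph{Summation.}
For fixed $\hat D$, the map $(\sigma,\sigma',b)\mapsto(\sigma^U,\sigma'^U,b)$ is an involution. It preserves the zero-field weight by Eq.~\ref{flip}. It sends the triples coming from tame pairs of $\cA_1\times\cA_2$ with this value of $\hat D$ into $\cA_2^\eta\times\cA_1^\eta$. For these triples, $h\cdot\sigma=h^U\cdot\sigma^U\le h^{\hat D}\cdot\sigma^U+2t$. Therefore
\[
Z_h\,P_h\otimes P(\cA_1\times\cA_2,\text{ tame})\le e^{2\eps t}\sum_{\hat D}Z_{h^{\hat D}}(\cA_2^\eta)\,P(\cA_1^\eta).
\]
The sum has $e^{o(L^{d-1})}$ terms. In each of them $Z_{h^{\hat D}}(\cA_2^\eta)\le e^{2\eps t}Z_{h^D}(\cA_2^\eta)$ for some $D\in{\cal D}_{n_*}$, and (N3) applies. Divide by $Z_h$ and add the probability $e^{-n_*}\le e^{-L^{d-1}/\eta}$ of Lemma~\ref{tame}.
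\end{proof}

\subsection{Discussion}

Define the constrained free energy, in surface units, by
\begin{equation}
\psi_\cA(h)=L^{1-d}\big[\ln Z_h(\cA)-\E\ln Z_h\big].
\end{equation}
It is convex, with Lipschitz constant $\eps L^{1-d/2}\le a^{-1/2}$. By Eq.~\ref{conc},
\begin{equation}
\mathbb P(|\psi_\cA-\E\psi_\cA|\ge t)\le C_0e^{-c_0t^2a}.
\label{crude}
\end{equation}
Hence $L^{1-d}\ln P_h(\cA)=\psi_\cA-\psi_X$ differs from $\E\psi_\cA$ by $o(1)$ in probability.

Apply Proposition~\ref{exchange} to the pairs $(\cO(u,r),X)$ and $(X,\cO(u,r/2))$, with $\eta$ arbitrarily small. Together with (K1), this gives for every $u\in X$
\begin{equation}
\lim_{r\to0}\limsup_L\E\psi_{\cO(u,r)}=\lim_{r\to0}\liminf_L\E\psi_{\cO(u,r)}=-F(u).
\label{mean}
\end{equation}
Typical noise thus reproduces the large deviations of the data. Any difference between $B$ and $P$ at this level comes from rare noise.

\section{Analysis of the backward propagator for rare noise}
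\label{sec_rare}

The bound of Eq.~\ref{crude} has the right speed but not the right constant. This section identifies the fluctuations of $\psi$ exactly at speed $a$, and then proves Theorem~\ref{main}.

\subsection{Linear response of the constrained free energy}

The rescaled noise is $f_h(y)=\eps L\,h_{\lfloor Ly\rfloor}$. If $u_x$ denotes the average of $u$ over the cell of the pixel $x$, then $\langle f_h,u\rangle=\eps L^{1-d}\sum_xh_xu_x$.

\begin{proposition}\label{linear}
Assume Eq.~\ref{regime}. Let $u\in X$ and $\eta,M>0$. For every small enough $r$, and then for large $L$, the following holds outside an event of probability at most $e^{-Ma}$:
\begin{align}
\big|\psi_{\cO(u,r)}(h)-\langle f_h,u\rangle+F(u)\big|&\le\eta&&\text{if }F(u)<\infty,\label{lin}\\
P_h(\cO(u,r))&\le e^{-ML^{d-1}}&&\text{if }F(u)=\infty.\label{inf}
\end{align}
\end{proposition}

\begin{proof}
If $F(u)=\infty$, Eq.~\ref{mean} makes $\E\psi_{\cO(u,r)}$ as negative as we wish. Then Eq.~\ref{inf} follows from Eq.~\ref{crude}, applied to $\cO(u,r)$ and to $X$ with a large constant $t$.

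Assume $F(u)<\infty$, so that $\|u\|=m_*$. Let $\nu$ be $P_h$ conditioned on $\cO(u,r)$. The function $\Phi(h)=\psi_{\cO(u,r)}(h)-\langle f_h,u\rangle$ is convex, with
\[
\partial_x\Phi=\eps L^{1-d}\big(\nu[\sigma_x]-u_x\big).
\]
Expanding the square expresses the size of this gradient through the overlap:
\begin{equation}
\frac1N\sum_x\big(\nu[\sigma_x]-u_x\big)^2\le\nu\otimes\nu\Big[\frac1N\sum_xq_x\Big]-2\nu\big[\langle u_\sigma,u\rangle\big]+m_*^2 .
\label{gradient}
\end{equation}

The set ${\cal C}=\{h:\sum_x|h_x|\le2N\}$ has probability at least $1-e^{-cN}$. For $h\in{\cal C}$, the density of $\nu$ with respect to $P$ is at most $e^{4\eps N}/P(\cO(u,r))$, which is $e^{o(N)}$ by (K1). Let $\delta>0$. By Eq.~\ref{overlap}, the first term on the right of Eq.~\ref{gradient} is at most $m_*^2+4\delta$ for large $L$, uniformly on ${\cal C}$. For small $r$ we also have $\langle v,u\rangle\ge m_*^2-\delta$ for all $v\in\cO(u,r)$. It follows that
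\[
|\nabla\Phi|^2\le6\delta\,\eps^2L^{2-d}\le6\delta/a\qquad\text{on }{\cal C}.
\]

Let $\tilde\Phi$ be the supremum of the tangent planes of $\Phi$ at the points of ${\cal C}$. It is convex, $\sqrt{6\delta/a}$-Lipschitz, and equal to $\Phi$ on ${\cal C}$. Both functions are within $o(1)$ of their means in probability, so $\E\tilde\Phi=\E\Phi+o(1)=\E\psi_{\cO(u,r)}+o(1)$. By Eq.~\ref{mean}, this is within $\eta/2$ of $-F(u)$ for small $r$ and large $L$. By Eq.~\ref{conc}, the probability that Eq.~\ref{lin} fails is then at most
\[
e^{-cN}+C_0\exp\big[-c_0\eta^2a/(24\delta)\big].
\]
Since $a=o(N)$, this is below $e^{-Ma}$ if $\delta$ was chosen small enough.
\end{proof}

\subsection{Large deviations of the rescaled noise}

Let $v$ be a bounded function. Since $a\eps L^{1-d}\le\eps\to0$, we have for both noises
\[
\frac1a\ln\E e^{a\langle f_h,v\rangle}=\frac{1+o(1)}{2}\,a\eps^2L^{2-2d}\sum_xv_x^2\longrightarrow\frac\theta2\|v\|^2 .
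\]
By the G\"artner--Ellis theorem \cite{DZbook}, for any $v_0,\dots,v_k\in X$ the vector $(\langle f_h,v_j\rangle)_j$ satisfies the large deviation principle with speed $a$ and rate function
\begin{equation}
(y_j)\mapsto\inf\Big\{\frac{\|f\|^2}{2\theta}:\ \langle f,v_j\rangle=y_j\text{ for all }j\Big\}.
\label{noise}
\end{equation}

Since $X$ is compact, Theorem~\ref{main} follows from matching upper and lower bounds on small balls \cite[Theorem~4.1.11]{DZbook}. We prove them in turn.

\subsection{Upper bound for the generated distribution}

If $F(u)=\infty$, Eq.~\ref{inf} gives $B(\cO(u,r))\le2e^{-Ma}$ for small $r$, with $M$ arbitrary.

Assume $F(u)<\infty$. Let ${\cal V}\ni u$ be a finite set of profiles of finite energy, and put
\[
J_f^{\cal V}=\max_{v\in{\cal V}}\big[F(u)-F(v)+\langle f,v-u\rangle\big]\ge0 .
\]
Fix $0<t<1/(1-\theta)$, so that $L^{d-1}\ge ta$ for large $L$. We have $P_h(\cO(u,r))\le1$ and $Z_h\ge Z_h(\cO(v,r))$ for $v\in{\cal V}$. Outside an event of probability $|{\cal V}|e^{-Ma}$, Eq.~\ref{lin} therefore gives
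\[
P_h(\cO(u,r))\le\exp\big[-L^{d-1}(J^{\cal V}_{f_h}-2\eta)_+\big]\le\exp\big[-ta(J^{\cal V}_{f_h}-2\eta)\big].
\]
Take the mean, using Eq.~\ref{noise} and Varadhan's lemma. Since $\eta$ and $M$ are arbitrary,
\begin{equation}
\lim_{r\to0}\limsup_L\frac1a\ln B(\cO(u,r))\le-\inf_f\Big[\frac{\|f\|^2}{2\theta}+tJ_f^{\cal V}\Big].
\end{equation}

The bracket is a function of $f$ with weakly compact sublevel sets. It increases with $t$ and ${\cal V}$, and its supremum is the bracket of Eq.~\ref{rate}. By the finite intersection property, the supremum of the infima equals the infimum of the supremum, which is $I_\theta(u)$. This is the upper bound.

\subsection{Lower bound for the generated distribution}

Fix $r_0>0$, and $u,f$ for which the bracket of Eq.~\ref{rate} is finite. If $\theta<1$ put $g=f$. If $\theta=1$ put $g=f+su$ with $s>0$. Take $M>\|g\|^2/(2\theta)$ and $\eta>0$.

Cover $X$ by finitely many balls $\cO_j=\cO(v_j,r_j)$ given by Proposition~\ref{linear}, with $v_0=u$ and $r_j<r_0/2$. Consider the event that the conclusion of that proposition holds for every $j$, and that $|\langle f_h-g,v_j\rangle|<\eta$ for every $j$. By Eq.~\ref{noise}, it has probability at least $\exp[-a(\|g\|^2/(2\theta)+o(1))]$. On this event, the balls with $F(v_j)=\infty$ have total $P_h$-probability $o(1)$, and the others satisfy
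\begin{equation}
P_h(\cO_j)\le P_h(\cO_0)\exp\big[L^{d-1}\big(J_g(u)-J_g(v_j)+4\eta\big)\big].
\label{ratio}
\end{equation}

If $\theta<1$, summing over $j$ gives $P_h(\cO_0)\ge\exp[-L^{d-1}(J_f(u)+4\eta+o(1))]$. Letting $\eta\to0$, we obtain
\begin{equation}
\liminf_L\frac1a\ln B(\cO(u,r_0))\ge-\frac{\|f\|^2}{2\theta}-\frac{J_f(u)}{1-\theta}.
\label{lower}
\end{equation}

If $\theta=1$, then $J_f(u)=0$. All profiles $v$ of finite energy have the same norm $m_*$, so
\[
J_g(v)-J_g(u)=J_f(v)+s\langle u,u-v\rangle\ge\frac s2\|u-v\|^2\ge\frac s2\dist(u,v)^2 .
\]
A ball $\cO_j$ not contained in $\cO(u,r_0)$ has $\dist(u,v_j)\ge r_0/2$. For $4\eta<sr_0^2/8$, Eq.~\ref{ratio} then shows that $P_h(\cO(u,r_0))\to1$ on our event. Letting $s\to0$ gives Eq.~\ref{lower} again.

Optimizing over $f$ completes the proof of Theorem~\ref{main}. \hfill$\square$

\section{Explicit rate function for the magnetization alone}
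\label{sec_magn}

This section solves the variational problem for the events $\cA_\vv$ and proves Corollary~\ref{cor}.

\subsection{Optimization over the droplet and over the noise}

For $\vv>0$, define
\begin{equation}
i_\theta(\vv)=\min_{0\le x\le1}\left[x^2\frac{w(\vv)^2}{8\theta m_*^2\vv}+(1-x)\frac{w(\vv)}{1-\theta}\right].
\label{itheta}
\end{equation}
This function is continuous, and it is non-decreasing because $w(\vv)^2/\vv\propto\vv^{1-2/d}$.

Let $|A|=\vv$. For any $f$, the number $z=\langle f,u_A-u_\emptyset\rangle$ satisfies $z^2\le4m_*^2\vv\|f\|^2$. Comparison with $u_\emptyset$ and Eq.~\ref{wulff} give $J_f(u_A)\ge(w(\vv)-z)_+$. Minimizing over $z=xw(\vv)$ shows that $I_\theta(u_A)\ge i_\theta(\vv)$.

Conversely, let $A$ be a Wulff shape of volume $\vv<\vv_{\max}$ inside the cube. For $0\le x\le1$ take
\[
f=-\frac{x\,w(\vv)}{2m_*\vv}\,\mathbf 1_A .
\]
For any set $A'$, put $y=|A'\cap A|/\vv\le1$. By Eq.~\ref{wulff},
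\[
F(u_{A'})-\langle f,u_{A'}-u_\emptyset\rangle\ge w(\vv)\big(y^{1-1/d}-xy\big)\ge0 .
\]
So $u_\emptyset$ is a minimizer in the field $f$, and $J_f(u_A)=(1-x)w(\vv)$. Hence $I_\theta(u_A)=i_\theta(\vv)$.

\subsection{The three regimes of the horizon}

The set $\cA_\vv$ is closed, and its profiles of finite energy are the $u_A$ with $|A|\ge\vv$. Its interior contains Wulff shapes of every volume in $(\vv,\vv_{\max})$. Theorem~\ref{main} therefore gives $a^{-1}\ln B(\cA_\vv)\to-i_\theta(\vv)$.

If $\lambda^{2T}L\to\kappa<\infty$, then $\theta=\kappa/(1+\kappa)$ and $a\sim(1-\theta)L^{d-1}$. The minimum in Eq.~\ref{itheta} is attained at $x=\min(1,4\kappa m_*^2\vv/w(\vv))$, which gives (i).

If $\lambda^{2T}L\to\infty$, then $\theta=1$, $x=1$ and $a\sim\lambda^{-2T}L^{d-2}$, which gives (ii).

If (iii) failed, it would fail along a sequence $T_j\to\infty$, $L_j\ge\lambda^{-4T_j}$. For $d\ge3$ this sequence satisfies the hypotheses of (ii), a contradiction. \hfill$\square$

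\section{Conclusions}
\label{sec_concl}

For Ising images below the critical temperature, and within the regime of Eq.~\ref{regime}, the large deviations of the generated image depend on the position of the horizon relative to
\begin{equation}
T_*=\frac{\ln N}{2d\,\ln(1/\lambda)} .
\end{equation}
This is a fraction $1/d$ of the mixing time of the forward dynamics.

(i) For $T-T_*\to+\infty$, the generator has the same surface-order large deviations as the data.

(ii) For $T-T_*$ bounded, the speed is still $L^{d-1}$, but the rate of $\cA_\vv$ is strictly lower than in the data.

(iii) For $T-T_*\to-\infty$, the speed is $\lambda^{-2T}L^{d-2}$. The cost of a droplet is the cost of the cheapest noise profile that makes it an energy minimizer, as expressed by Eq.~\ref{curvature}. In the plane, the resulting exponent in Eq.~\ref{planar} does not grow with the number of pixels.

Some questions remain open. At a fixed horizon in $d\ge3$, our upper and lower bounds match only in the subsequent limit $T\to\infty$; we have not obtained the exact rate function at finite $T$. The blue clusters are specific to two colours, so Potts images would need another exchange argument. Finally, we have assumed that the backward generator is exact, and the effect of learning it from samples is not addressed.

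\appendix

\section{Counting the contours and controlling the flips of the field}

This Appendix proves Lemma~\ref{entropy}. Sizes and boundaries are counted in blocks. We use that a set of $M$ elements has at most $(e+eM/j)^j$ subsets with at most $j$ elements.

\subsection{Number of contours}

Put $r=\max(1,(\delta\ell^d/n)^{1/d})$, so that $\ell^d\le nr^d/\delta$. A set $\Gamma\in{\cal G}_n$ has at most $10n/r$ contours. Choose one root in each. The logarithm of the number of possible sets of roots is at most
\begin{equation}
\frac{10n}r\ln\Big(e+\frac{er^{d+1}}\delta\Big)\le C_\delta\frac n{\sqrt r}.
\label{roots}
\end{equation}
Each contour is traversed from its root by a walk around a spanning tree. These walks have at most $2n$ steps in total, each of length at most $10$, so there are at most $C_d^{\,n}$ choices for them. Every domain is adjacent to $\Gamma$, so there are at most $2dn$ domains. This proves (a).

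\subsection{Coarse approximations}

Let $D\in{\cal D}_n$. Every boundary edge of $D$ has one end in $\Gamma$, so $|\partial D|\le2dn$. Tile $\mathbb Z^d$ by cubes of side $2^k$, and let $D_k$ be the union of the cubes in which $D$ has a strict majority. Thus $D_0=D$.

In any box ${\cal R}$ with sides at most $2^{k+1}$, the discrete $L^1$ Poincar\'e inequality gives
\[
\min(|{\cal R}\cap D|,|{\cal R}\setminus D|)\le C_d2^k\,|\{\text{edges of $\partial D$ inside }{\cal R}\}| .
\]
Applied to each cube, it gives $|D\triangle D_k|\le C_d2^kn$.

Call two adjacent cubes a \emph{face} if exactly one of them is in $D_k$. For the union of these two cubes, the left side above is at least $2^{kd}/2$. Each face therefore contains a block of $\Gamma$, and there are at most $m=C_d2^{-k(d-1)}n$ faces. The faces determine $D_k$, and $D_k=\emptyset$ if $m<1$. We count the possible sets of faces in two cases.

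If $r\le2^{2kd}$, the faces are chosen among at most $2d\ell^d\le2dn2^{2kd^2}/\delta$ candidates. The logarithm of the number of choices is at most $C_\delta(k+1)m$.

If $r>2^{2kd}$, Eq.~\ref{roots} is at most $C_\delta m$, and there are at most $C_dm$ roots. Mark one block of $\Gamma$ in each face, and list the marks in the order in which the walks first visit them. Record the displacement of each mark from the previous mark of its contour, or from the root. This gives at most $m$ integer vectors of total length at most $20n$, for which there are at most $[C_d(1+n/m)]^{dm}$ choices. Distributing the marks among the roots, and recovering each face from its mark, costs a further factor $C_d^{\,m}$. The logarithm of the total is again at most $C_\delta(k+1)m$. This proves (b).

\subsection{Maximal change of the free energy}

Let $D,D'$ be two sets of blocks, and condition on $h$ outside $D\triangle D'$. Then $\Phi(h^D)$ and $\Phi(h^{D'})$ are convex functions of the remaining variables, with Lipschitz constant $\eps(K^d|D\triangle D'|)^{1/2}$. They have the same conditional mean because the noise is symmetric. By Eq.~\ref{conc},
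\begin{equation}
\mathbb P\big(|\Phi(h^D)-\Phi(h^{D'})|\ge t\big)\le C\exp\Big[-\frac{t^2}{C\eps^2|D\triangle D'|}\Big].
\label{increments}
\end{equation}

For $d\ge3$, write $\Phi(h^D)-\Phi(h)=\sum_k[\Phi(h^{D_k})-\Phi(h^{D_{k+1}})]$. Only the indices $k$ with $m\ge1$ contribute. By (b), Eq.~\ref{increments} and the standard bound on a maximum of sub-Gaussian variables,
\[
\E\max_{D\in{\cal D}_n}|\Phi(h^D)-\Phi(h)|\le C\eps\sum_{k\ge0}\sqrt{2^kn}\,\sqrt{(k+1)2^{-k(d-1)}n}\le C\eps n .
\]

For $d=2$ we use two known results. The first is the Gaussian form of the Leighton--Shor bound \cite{LS,Talagrand}: for independent standard Gaussian variables $g_x$,
\[
\E\max_{\emptyset\ne Y\subset\Lambda}\frac{|\sum_{x\in Y}g_x|}{|\partial Y|}\le C(\ln L)^{3/4},
\]
where $\partial Y$ is the edge boundary in the lattice of sites. For connected $Y$ this follows from Proposition~2.2 and Eq.~(11) of \cite{DW}. The general case follows because both the sum and the boundary are additive over components.

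The second is Talagrand's comparison theorem (\cite{Talagrand}; see \cite[Lemma~2.1]{DZ}). If a centred process has sub-Gaussian increments with respect to the canonical metric of a centred Gaussian process, its expected supremum is at most a constant times that of the Gaussian process.

By Eq.~\ref{increments}, this applies to the processes $\pm[\Phi(h^D)-\Phi(h)]$, compared with $C\eps\sum_{x\in D}g_x$. All of them vanish at $\emptyset\in{\cal D}_n$. Each $D\in{\cal D}_n$ has at most $4Kn$ boundary edges in the lattice of sites. The expected maximum in (c) is therefore at most $C\eps n(\ln L)^{3/4}$, which completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BM} G. Biroli and M. M\'ezard, \emph{Generative diffusion in very large dimensions}, J. Stat. Mech. (2023) 093402.

\bibitem{Ambrogioni} L. Ambrogioni, \emph{The statistical thermodynamics of generative diffusion models: phase transitions, symmetry breaking and critical instability}, arXiv:2310.17467.

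\bibitem{Takahashi} T. Takahashi, T. Takahashi and Y. Kabashima, \emph{Dynamical regimes of discrete diffusion models}, arXiv:2604.10961.

\bibitem{Garnier} J. Garnier-Brun, G. Biroli, M. M\'ezard and J.-P. Bouchaud, \emph{Generative diffusion in long-range correlated landscapes: speciation cascade and the foam structure of the score}, arXiv:2611.02955.

\bibitem{Ambrogioni2} L. Ambrogioni, \emph{How out-of-equilibrium phase transitions can seed pattern formation in trained diffusion models}, arXiv:2603.20092.

\bibitem{Lin} S. Lin, B. Liu, J. Li and X. Yang, \emph{Common diffusion noise schedules and sample steps are flawed}, WACV (2024).

\bibitem{DHW} D. Dmitriev, Z. Huang and Y. Wei, \emph{Efficient sampling with discrete diffusion models: sharp and adaptive guarantees}, arXiv:2602.15008.

\bibitem{Monthus} C. Monthus, \emph{Markov spin models for image generation: explicit large deviations with respect to the number of pixels}, arXiv:2410.20906.

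\bibitem{IM} Y. Imry and S.-K. Ma, Phys. Rev. Lett. 35, 1399 (1975).

\bibitem{AW} M. Aizenman and J. Wehr, Commun. Math. Phys. 130, 489 (1990).

\bibitem{DW} J. Ding and M. Wirth, \emph{Correlation length of the two-dimensional random field Ising model via greedy lattice animal}, arXiv:2011.08768 (version of July 2022).

\bibitem{BK} J. Bricmont and A. Kupiainen, Commun. Math. Phys. 116, 539 (1988).

\bibitem{DZ} J. Ding and Z. Zhuang, \emph{Long range order for random field Ising and Potts models}, arXiv:2110.04531.

\bibitem{DLX} J. Ding, Y. Liu and A. Xia, \emph{Long range order for three-dimensional random field Ising model throughout the entire low temperature regime}, arXiv:2209.13998.

\bibitem{HF} D. A. Huse and D. S. Fisher, Phys. Rev. B 35, 6841 (1987).

\bibitem{Comets} F. Comets, Probab. Theory Relat. Fields 80, 407 (1989).

\bibitem{Wouts} M. Wouts, \emph{Surface tension in the dilute Ising model. The Wulff construction}, arXiv:0804.2208.

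\bibitem{Chalker} J. Chalker, J. Phys. C 16, 6615 (1983).

\bibitem{FFS} D. S. Fisher, J. Fr\"ohlich and T. Spencer, J. Stat. Phys. 34, 863 (1984).

\bibitem{CMR} L. Chayes, J. Machta and O. Redner, J. Stat. Phys. 93, 17 (1998).

\bibitem{AHP} M. Aizenman, M. Harel and R. Peled, J. Stat. Phys. 180, 304 (2020).

\bibitem{CP} R. Cerf and \'A. Pisztora, \emph{On the Wulff crystal in the Ising model}, Ann. Probab. 28, 947 (2000).

\bibitem{Bod99} T. Bodineau, Commun. Math. Phys. 207, 197 (1999).

\bibitem{Bod05} T. Bodineau, Probab. Theory Relat. Fields 132, 83 (2005) and 135, 153 (2006).

\bibitem{BIV} T. Bodineau, D. Ioffe and Y. Velenik, \emph{Rigorous probabilistic analysis of equilibrium crystal shapes}, J. Math. Phys. 41, 1033 (2000).

\bibitem{BGT} E. Barozzi, E. Gonzalez and I. Tamanini, Proc. Amer. Math. Soc. 99, 313 (1987).

\bibitem{RW} C. Rottman and M. Wortis, Phys. Rev. B 24, 6274 (1981); J. E. Avron, H. van Beijeren, L. S. Schulman and R. K. P. Zia, J. Phys. A 15, L81 (1982).

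\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model}, Springer (2006).

\bibitem{Pisztora} \'A. Pisztora, Probab. Theory Relat. Fields 104, 427 (1996).

\bibitem{DGR} H. Duminil-Copin, S. Goswami and A. Raoufi, \emph{Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature}, arXiv:1808.00439.

\bibitem{ABF} M. Aizenman, D. J. Barsky and R. Fern\'andez, J. Stat. Phys. 47, 343 (1987).

\bibitem{CM} O. Couronn\'e and R. J. Messikh, \emph{Surface order large deviations for 2d FK-percolation and Potts models}, arXiv:math/0303117.

\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society (2001).

\bibitem{Kesten} H. Kesten, \emph{Aspects of first passage percolation}, Lecture Notes in Math. 1180 (1986), Lemma 2.23; \'A. Tim\'ar, Proc. Amer. Math. Soc. 141, 475 (2013).

\bibitem{DZbook} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd edition, Springer (1998).

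\bibitem{LS} T. Leighton and P. Shor, Combinatorica 9, 161 (1989).

\bibitem{Talagrand} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, Springer (2014).

\end{thebibliography}

\end{document}
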